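# Tight Trade-offs Between Coverage and Replanning for Multi-Agent Data Collection in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot team that harvests data from sensors must revise its plans when a sensor moves or an agent's options change. Each revision alters the rewards of other agents, so one change can set off many more. In this paper, we determine how many revisions a given level of coverage requires. We consider $M$ agents with arbitrary path sets and a sequence of changes, fixed in advance, each affecting one sensor or one agent. Coverage and revisions are measured in expectation. With unrestricted computation, $\Theta(M^{1/n})$ revisions per change are necessary and sufficient to keep a fraction $\alpha$ of the optimal coverage whenever $\frac{n+2}{2n+2}<\alpha<\frac{n+1}{2n}$. Polynomial-time planners with explicitly listed paths attain the same exponents at a second sequence of thresholds, $0.632, 0.584, 0.562,\dots$, and these exponents are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both sequences tend to $1/2$. Below $1/2$, a local rule needs a number of revisions per change that is logarithmic in the optimal utility. Every constant above $1/2$ requires polynomially many, even if the only changes are to sensors of unequal utility.

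**Index Terms**—Multi-Agent Systems, Data Collection, Online Replanning, Maximum Coverage, Recourse

## 1 Introduction

Autonomous vehicles can collect data from sensors that are too far apart to relay it themselves. A sensor needs only one visit, so the value of a vehicle's path depends on the paths of its teammates. The problem also changes while it is being solved, as sensors drift and vehicles fail or are displaced.

Decentralized planners respond by exchanging and revising their intended paths [1], [2]. Nguyen et al. [1] point out that an agent then faces two kinds of reward change: those made by the environment and those made by teammates who replan. Their sliding window tree search aims to absorb both without a restart. Its analysis takes the number of changes as given, and it bounds the regret of one agent's search.

However, revisions by teammates are produced by the planner itself. An agent that turns to a new sensor leaves other sensors uncovered, and many teammates may have to turn in response. This raises a question about every planner. How much replanning must one change cause, if the team is to keep a given fraction of the best possible coverage?

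In this paper, we answer this question for every target above $1/2$, apart from a discrete set of threshold values. Changes are fixed in advance, each affects one sensor or one agent, and guarantees hold in expectation. Our contributions are:

- We propose a layered planner that keeps a fraction $\frac{n+1}{2n}-\varepsilon$ of the optimum with $O(M^{1/n})$ revisions per change, for any fixed $n$ and $\varepsilon>0$. The bound does not depend on the utilities or on the numbers of sensors and paths. This planner may take exponential time.
- We prove a matching lower bound, whatever the computation and communication available. In particular, for targets above $3/4$, replanning the whole team after each change is optimal up to a constant factor.
- We determine the corresponding exponents for polynomial-time planners with explicitly listed paths, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
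- We show that changes to sensors of unequal utility suffice to force polynomially many revisions above $1/2$, while a simple decentralized rule approaches $1/2$ with logarithmically many.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes the algorithms, Section 5 states the bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Background and Related Work

Choosing one path per agent to cover the most utility is maximum coverage under a partition matroid. In a static environment, greedy selection and equilibria of marginal-contribution utilities achieve half of the optimum [3], [4]. The best polynomial-time ratio is $1-1/e$ unless $\mathrm P=\mathrm{NP}$ [5], [6].

The number of modifications made to a maintained solution is called its *recourse*. For a cardinality constraint, with options that are only inserted, Dütting et al. [7] show that the best ratio with constant recourse is $2/3$ for monotone submodular functions and $3/4$ for coverage. In that model, Fu et al. [8] establish a barrier at $2-\sqrt2$ for efficient algorithms, and obtain $1-1/e-\varepsilon$ for coverage. For insertions and deletions under a matroid of rank $k$, Dütting et al. [9] obtain $1/4-O(\varepsilon)$ with recourse $O(\varepsilon^{-2}\log k)$. Their objectives and constraints are more general than ours, but the objective stays fixed, so sensors cannot move. Another line of work compares recourse with that of an offline solution [10], [11]. To our knowledge, the trade-off between constant and linear recourse has not been determined before.

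Our constructions borrow several ideas. Rebuilding at geometrically spaced intervals goes back to Bentley and Saxe [12], and setting critical elements aside is common in deletion-robust optimization [13]. Hedging against later decisions appears in [7] for two stages, and Feng and Niazadeh [14] solve one regularized program per batch in online allocation. The concave relaxation in our efficient variant is the Poisson rounding of [15], also used in [8]. Our basic hard instance follows the triangular pattern of Karp et al. [16]. Its computational version follows Kapralov et al. [17], who prove a barrier of $1/2$ for irrevocable online allocation. In our problem every decision can be revoked and no stages are given, so both bounds must derive the stages from the revision budget.

## 3 System Model and Problem Definition

### 3.1 Basic Assumptions

There are $M$ agents and a finite set of sensors, which we jointly call *items*. Sensor $s$ has a positive integer utility $w_s$. Agent $m$ has a finite set $P_m$ of labeled paths, each covering a set of sensors. One of these paths is *idle* and covers nothing. An agent on any other path is *active*.

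A joint plan $p=(p_1,\dots,p_M)$ earns the utility of each covered sensor once. As in [1], the motion graph is unrestricted. Any finite coverage pattern can thus be realized by giving each possible sensor position its own site and routing each path through the sites it should cover.

Initially there are no sensors and all agents are idle. The state then changes through *events*, which the planner observes one at a time.

**Assumption 1.** (Single-item events) A *sensor event* creates, removes or replaces one sensor. A sensor that moves or changes utility is regarded as replaced by a new one. An *agent event* replaces one agent's paths and the sets they cover.

**Assumption 2.** (Oblivious environment) The sequence of events does not depend on the planner's random choices.

TABLE 1: Main notation.

| Notation | Description |
|---|---|
| $p^t$ | Joint plan after event $t$ |
| $\mathcal R_t(p)$ | Utility covered by $p$ after event $t$ |
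| $\mathrm{OPT}_t$ | Maximum of $\mathcal R_t$ |
| $\alpha,\ r$ | Coverage ratio and recourse |
| $u_i$ | Rebuilding period of layer $i$ |
| $Z_i$ | Items deferred by layer $i$ |
| $x^i,\ \omega^i$ | Nominal coverage and residual utilities of layer $i$ |

### 3.2 Problem Formulation

A planner has *ratio* $\alpha$ and *recourse* $r$ if, for every event sequence and all $t$ and $T$,

$$\mathbb E\,\mathcal R_t(p^t)\ge\alpha\,\mathrm{OPT}_t,\qquad \mathbb E\sum_{t=1}^T\big|\{m:p_m^t\ne p_m^{t-1}\}\big|\le rT. \tag{1}$$

The first condition evaluates the current plan in the current state. We do not model the execution of paths between events.

**Problem 1.** *(Coverage with minimum replanning)* Determine $r^*(\alpha,M)$, the infimum of the recourse over all planners for $M$ agents with ratio $\alpha$.

The answer involves two sequences:

$$\alpha_n=\frac{n+1}{2n},\qquad \beta_0=1,\qquad \beta_{n+1}=1-\beta_n\,e^{1/\beta_n-2}. \tag{2}$$

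Note that $\alpha_{n+1}=1-1/(4\alpha_n)$ and $\beta_1=1-1/e$. Both sequences decrease to $1/2$. For the second, this holds because $1-a<ae^{1/a-2}<1/2$ whenever $1/2<a\le1$.

## 4 The Layered Replanning Algorithm

### 4.1 Algorithm Overview

The planner stores $n$ joint plans, called *layers*. The first may involve the whole team and is rarely rebuilt. Higher layers involve fewer agents, are rebuilt more often, and override lower ones. For an accuracy $\varepsilon\in(0,1)$, set

$$J=\lceil(40n/\varepsilon)^2\rceil,\qquad \rho=\max\{\lceil M^{1/n}\rceil,\,4J^4\},\qquad u_i=\rho^{\,n-i}\quad(0\le i\le n).$$

**Algorithm 1** Layered replanning

```
1: Draw an offset σ uniformly from {0, ..., u_1 − 1}
2: Build layers 1, ..., n
3: for each event t do
4:     if it is an event at agent m, make m idle in all layers
5:     for i = 1, ..., n do
6:         if u_i divides t + σ, rebuild layer i
7:     end for
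8:     Each agent follows the highest layer in which it is
       active, and is idle if there is none
9: end for
```

Whenever a layer is rebuilt, so are all higher layers. With a shared random seed and the all-to-all communication assumed in [1], each agent can run its own copy of the algorithm.

### 4.2 Building a Layer

Each layer $i<n$ records a *nominal coverage* $x^i_s\in[0,1]$, which is zero for sensors absent when it is built. Layer $i$ works with the residual utilities

$$\omega^i_s=w_s\prod_{j<i}(1-x_s^j),\qquad \omega^i(O)=\sum_{s\in O}\omega^i_s .$$

A *design* $y$ is a distribution over joint plans, and $y_{m,s}$ is the probability that agent $m$ covers $s$. Every design is *admissible* for layer 1. For layer $i>1$, a design is admissible if its expected number of active agents outside $Z_{i-1}$ is at most $(J^2+1)u_{i-1}$. Here $Z_{i-1}$ is the set of items deferred by the previous layer, defined below.

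The algorithm has two variants, given in Table 2. For a set $D$ of items, $x_s(y,D)$ is a lower bound on the probability that an agent outside $D$ covers $s$. We set it to zero if $s\in D$ or if $s$ is absent when the layer is built.

TABLE 2: The two variants. The function $g$ is used only in the analysis.

| | Exact | Efficient |
|---|---|---|
| Designs | All distributions | Product distributions, given by their marginals |
| $x_s(y,D)$ | Probability that an agent outside $D$ covers $s$ | $1-\exp(-\sum_{m\notin D}y_{m,s})$ |
| $\varphi(x)$ | $2x-x^2$ | $x$ |
| $g(x)$ | $x(1-x)$ | $-(1-x)\ln(1-x)$ |

Define

$$Q(y,D)=\sum_s\omega_s^i\,\varphi(x_s(y,D)),\qquad V(D)=\max_{y\text{ admissible}}Q(y,D).$$

The score $Q$ is concave in $y$ and nonincreasing in $D$. Concavity favors spreading coverage, which hedges against the unknown choices of higher layers.

Layer $n$ draws its plan from an admissible design maximizing $\sum_s\omega_s^n x_s(y,\emptyset)$.

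A layer $i<n$ must also withstand events and overrides. A *disturbance* is a random set $D$ of items containing, in expectation, at most $u_i$ sensors and $(J^2+3)u_i$ agents. Let $\nu$ be its law, and let $\lambda_e=\mathbb P(e\in D)$. For a set $Z$ of items, consider the zero-sum game in which an admissible $y$ maximizes and $\nu$ minimizes the following payoff. In the exact variant it is $\Psi_Z(y,\nu)=\mathbb E\,Q(y,Z\cup D)$. In the efficient variant it is

$$\Psi_Z(y,\nu)=\sum_{s\notin Z}\omega_s^i\int_0^1\Big(1-\exp\Big(-\sum_{m\notin Z:\ \lambda_m+\lambda_s<\theta}y_{m,s}\Big)\Big)\,d\theta. \tag{3}$$

The layer is built in four steps.

1. Set $Z^0=\emptyset$. For $j=0,\dots,J$, find the value $W^j$ and optimal strategies $y^j,\nu^j$ of the game $\Psi_{Z^j}$. Form $Z^{j+1}$ by adding to $Z^j$ all items with $\lambda_e>1/J$ under $\nu^j$.
2. Choose $j\in\{1,\dots,J\}$ minimizing $V(Z^j)-W^j$. Set $Z_i=Z^j$ and $y_i=y^j$.
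3. Draw a plan from $y_i$ with fresh randomness, and make the agents of $Z_i$ idle in it.
4. In the efficient variant, set $x^i=x(y_i,Z_i)$. In the exact variant, set $x^i=x(y^*,Z_i)$, where $y^*$ attains $V(Z_i)$.

Ties are broken deterministically. Hence no design depends on the plans drawn by other layers.

### 4.3 Local Replanning

For targets below $1/2$, a thresholded best-response rule in the spirit of [4] suffices. Each agent *claims* some sensors on its path, and no sensor is claimed twice. Let $v_m$ be the utility claimed by agent $m$.

Suppose that on some path of $m$, the sensors not claimed by teammates are worth more than $(1+\varepsilon)v_m$. Then $m$ releases its claims, adopts that path and claims those sensors. After each event, agents make such moves one at a time, in any order, until none is possible. A removed sensor ceases to be claimed. An agent affected by an agent event releases its claims and becomes idle.

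## 5 Theoretical Bounds on Replanning

We first analyze Algorithm 1, then derive lower bounds from problems with irrevocable decisions, and finally combine the two.

### 5.1 Upper Bound

In the first two lemmas, $i<n$ is a layer and $t$ is any time from its construction until just before its next rebuild. The first lemma shows that deferring few items makes the layer robust. Its error is relative to the current optimum, however much that has fallen since the layer was built.

**Lemma 1.** The set $Z_i$ has at most $J^2u_i$ sensors and $J^2(J^2+3)u_i$ agents, and $V(Z_i)\le4\,\mathrm{OPT}_t$. Every disturbance $D$ satisfies

$$\mathbb E\,Q(y_i,Z_i\cup D)\ge V(Z_i)-12\,\mathrm{OPT}_t/J.$$

The next lemma compares the nominal coverage with what the layer delivers and with what a competing plan could cover.

**Lemma 2.** Let $\delta=20\,\mathrm{OPT}_t/\sqrt J$.

(a) Let $D$ be a disturbance and $C$ a random set of sensors, possibly dependent on $D$, that always satisfies $\omega^i(C)\le\mathrm{OPT}_t$. Then

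$$\mathbb E\sum_{s\notin C}\omega_s^i\big(x_s^i-x_s(y_i,Z_i\cup D)\big)\le\delta.$$

(b) Let $O$ be a set of sensors outside $Z_i$ with $\omega^i(O)\le\mathrm{OPT}_t$. Suppose that, when the layer is built, $O$ is covered by an admissible deterministic plan in which the agents of $Z_i$ are idle. Then

$$\sum_{s\in O}\omega_s^i(1-x_s^i)\le\sum_s\omega_s^i\,g(x_s^i)+\delta.$$

An induction over the layers then gives the guarantee.

**Lemma 3.** Algorithm 1 revises at most $1+4nJ^4\rho$ paths in expectation at each event. Its exact variant has ratio $\alpha_n-\varepsilon$, and its efficient variant has ratio $\beta_n-\varepsilon$. For fixed $n$ and $\varepsilon$, and with $J$ enlarged by a constant factor, the efficient variant can be run in time polynomial in the explicit description of the states.

The proofs are in Appendices A, B and C.

### 5.2 Lower Bound

A *staged instance* has $K$ items, each assigned to one of $L\ge2$ stages. Utilities and path labels are fixed, while the sets covered depend on independent random seeds $o_1,\dots,o_L$. We require two properties:

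- No agent can cover a sensor of a later stage.
- Any change to $o_j,\dots,o_L$ can be carried out by events at items of stages after $j$, at most one per item.

In an *online strategy*, the agents of stage $j$ choose their labels using only $o_1,\dots,o_{j-1}$ and randomness independent of the seeds. The *online value* $v$ is the largest expected fraction of the total utility that such a strategy covers. The instance is *coverable* if, for every value of the seeds, some plan covers all sensors.

Replicating the early stages makes their decisions too expensive to revoke.

**Lemma 4.** For every staged instance and integer $b\ge1$, there is a random sequence of at most $KLb^{L-1}$ events on at most $Kb^{L-1}$ agents, with $b^{L-1}$ checkpoints, that has the following property. At a uniformly random checkpoint, any planner with recourse $r$ covers an expected fraction at most

$$v+KLr/b$$

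of the total utility. If the instance is coverable, all sensors can be covered at every checkpoint. If it uses only sensor events, so does the sequence.

It remains to find staged instances of small online value.

**Lemma 5.** Fix $L\ge2$ and $\varepsilon>0$.

(a) There is a coverable instance with $L$ stages and $v=\alpha_L$, in which all sensors have stage 1 and utility 1.

(b) There is a coverable instance with $v\le1/2+\varepsilon$ that uses only sensor events. Its number of stages depends on $\varepsilon$.

(c) Among instances with $L$ stages and seeds uniform on sets of constant size, it is NP-hard to distinguish coverable ones from those with $v\le\beta_L+\varepsilon$.

The proofs are in Appendices D and E.

### 5.3 The Trade-off

We can now state the main results, under Assumptions 1 and 2. Implied constants depend only on the target ratio.

**Theorem 1.** If $n\ge1$ and $\alpha_{n+1}<\alpha<\alpha_n$, then

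$$r^*(\alpha,M)=\Theta(M^{1/n}).$$

The lower bound holds even when all sensors have equal utility.

**Theorem 2.** Let $n\ge1$ and $\beta_{n+1}<\alpha<\beta_n$, and let paths be listed explicitly. Some polynomial-time planner has ratio $\alpha$ and recourse $O(M^{1/n})$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none has ratio $\alpha$ and recourse $O(M^{1/n-\gamma})$ for any $\gamma>0$.

**Theorem 3.** Let $0<\varepsilon<1/2$.

(a) On sequences with $\mathrm{OPT}_t\le\Lambda$ for all $t$, where $\Lambda\ge1$, the local rule has ratio $1/(2+\varepsilon)$ and recourse $3+2\log_{1+\varepsilon}\Lambda$.

(b) There is $c>0$, depending on $\varepsilon$, such that every planner with ratio $1/2+\varepsilon$ has recourse $\Omega(M^c)$. This holds even on sequences of sensor events with $\mathrm{OPT}_t=O(M)$.

The proofs are in Appendix F. Table 3 lists the first thresholds.

TABLE 3: Supremum of the ratios attainable with a given recourse. The last column assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and its first entry follows from [5], [6].

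| Recourse | Unrestricted | Polynomial time |
|---|---|---|
| $O(M)$ | 1 | 0.632 |
| $O(M^{1/2})$ | 0.750 | 0.584 |
| $O(M^{1/3})$ | 0.667 | 0.562 |
| $O(M^{1/4})$ | 0.625 | 0.549 |

Two observations are relevant to planner design.

- *Restarting or adapting.* Above ratio $3/4$, no planner saves more than a constant factor in revisions over a full restart, in the worst case. Below $3/4$, the saving is at least of order $\sqrt M$.
- *Unequal utilities.* Theorem 3(b) needs them. With unit utilities and only sensor events, an event changes the value of any plan by at most one, and an optimal plan needs at most $\mathrm{OPT}$ active agents. Recomputing it after $\max\{1,\lfloor\varepsilon\,\mathrm{OPT}\rfloor\}$ events gives ratio $1-2\varepsilon$ with recourse $O(1/\varepsilon)$.

## 6 Conclusions

The replanning that a team must do grows as a power of its size once the coverage target exceeds $1/2$. For changes to single sensors and agents, we determined that power between consecutive thresholds, both with unrestricted computation and, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, in polynomial time.

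We have not settled the recourse at the threshold values themselves, or the exact exponents when only sensors change. Our upper bounds above $1/2$ hold in expectation against an oblivious environment. Our lower bounds use unrestricted motion graphs, so geometric restrictions may permit better trade-offs.

## Appendix A: Proof of Lemma 1

Let $H_\nu$ be the set of items with $\lambda_e>1/J$. We claim that

$$(1-2/J)\,Q(y,Z\cup H_\nu)\le\Psi_Z(y,\nu)\le\mathbb E\,Q(y,Z\cup D). \tag{4}$$

*Exact variant.* The right inequality is an equality. For the left one, fix $s\notin Z\cup H_\nu$, and put

$$x'=x_s(y,Z\cup H_\nu),\qquad x''=x_s(y,Z\cup H_\nu\cup D)\le x'.$$

In each plan in which an agent outside $Z\cup H_\nu$ covers $s$, mark one such agent. The set $D$ contains $s$ or the marked agent with probability at most $2/J$, so $\mathbb Ex''\ge(1-2/J)x'$.

Since $\varphi$ is concave and $\varphi(0)=0$, it lies above its chord on $[0,x']$. Hence $\mathbb E\varphi(x'')\ge(1-2/J)\varphi(x')$. The claim follows because $x_s(y,Z\cup D)\ge x''$ and $\varphi$ is nonnegative and nondecreasing.

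*Efficient variant.* The integral in (3) is the Lovász extension of the monotone submodular function

$$A\mapsto1-\exp\Big(-\sum_{m\in A\setminus Z}y_{m,s}\Big),$$

evaluated at the vector with entries $\max\{0,1-\lambda_m-\lambda_s\}$. This extension is convex [18] and nondecreasing, so $\Psi_Z$ is convex in $\lambda$.

When $\lambda$ is the indicator of a set $D$, the payoff equals $Q(y,Z\cup D)$. Jensen's inequality therefore gives the right side of (4). For $\theta>2/J$ and $s\notin H_\nu$, the inner sum in (3) includes every agent outside $Z\cup H_\nu$. This gives the left side.

*Choice of $Z_i$.* In both variants the payoff is continuous, concave in $y$ and convex in $\nu$, on compact convex sets. The minimax theorem applies, and (4) gives

$$W^j=\max_y\Psi_{Z^j}(y,\nu^j)\ge(1-2/J)\,V(Z^{j+1}). \tag{5}$$

Fewer than $u_i$ events occur between the construction of the layer and time $t$. The items then present that these events affect thus form a deterministic disturbance $D_t$. Any plan available at construction remains feasible once the agents of $D_t$ are made idle, and its other agents still cover the same sensors outside $D_t$. As $\varphi(x)\le2x$ and $\omega^i\le w$, we obtain

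$$W^0\le V(D_t)\le2\,\mathrm{OPT}_t.$$

By (5) and $J\ge4$, it follows that $V(Z_i)\le V(Z^1)\le4\,\mathrm{OPT}_t$. For $j\ge1$, (5) also gives

$$V(Z^j)-W^j\le V(Z^j)-V(Z^{j+1})+2V(Z^1)/J.$$

The average of the right side over $j=1,\dots,J$ is at most $3V(Z^1)/J\le12\,\mathrm{OPT}_t/J$. For the chosen $j$ and every disturbance, (4) gives $\mathbb E\,Q(y^j,Z^j\cup D)\ge W^j$, which proves the stated inequality.

Finally, $Z_i$ is a union of at most $J$ sets $H_\nu$. Each has at most $Ju_i$ sensors and $J(J^2+3)u_i$ agents. ∎

## Appendix B: Proof of Lemma 2

Drop the index $i$. Write $\tilde x=x(y,Z\cup D)$ and $\eta=12\,\mathrm{OPT}_t/J$.

*Exact variant.* The vector $x(y',Z)$ is linear in $y'$. First-order optimality of $y^*$ gives

$$\sum_s\omega_s(1-x_s)(x'_s-x_s)\le0 \tag{6}$$

for $x'=x(y',Z)$ with $y'$ admissible, and hence for every smaller vector $x'$. Taking $x'=\mathbf 1_O$ proves (b).

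For (a), let $\|z\|^2=\sum_s\omega_sz_s^2$. Expanding $\varphi$ gives

$$V(Z)-Q(y,Z\cup D)=2\sum_s\omega_s(1-x_s)(x_s-\tilde x_s)+\|x-\tilde x\|^2.$$

Both terms on the right are nonnegative, the first by (6). By Lemma 1, each has expectation at most $\eta$. Moreover, $\|x\|^2\le V(Z)\le4\,\mathrm{OPT}_t$ and $\|\mathbf 1_C\|^2\le\mathrm{OPT}_t$.

Write $1-\mathbf 1_C=(1-x)+(x-\mathbf 1_C)$. By the Cauchy–Schwarz inequality, the expectation in (a) is at most

$$\eta/2+3\sqrt{\eta\,\mathrm{OPT}_t}\le\delta.$$

*Efficient variant.* Here $x\ge\tilde x$, so the expectation in (a) is at most $Q(y,Z)-\mathbb E\,Q(y,Z\cup D)\le\eta\le\delta$.

For (b), let $\ell_s=-\ln(1-x_s)$ and define

$$h(\gamma)=\sum_s\omega_s\big(1-e^{-(1-\gamma)\ell_s-\gamma\mathbf 1_O(s)}\big).$$

Mix each marginal of $y$ with the plan covering $O$, giving that plan weight $\gamma$. The resulting design is admissible and has score at least $h(\gamma)$. By Lemma 1 with $D=\emptyset$,

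$$h(\gamma)\le V(Z)\le h(0)+\eta.$$

For $\ell\ge0$ we have $\ell^2\le3\ell+\ell^3/8\le6\sinh(\ell/2)$, so $\ell^2e^{-\ell/2}\le3(1-e^{-\ell})$. Thus, for $\gamma\le1/2$,

$$-h''(\gamma)\le\sum_s\omega_s\big(\mathbf 1_O(s)+\ell_s^2\big)e^{-\ell_s/2}\le\omega(O)+3V(Z)\le13\,\mathrm{OPT}_t.$$

Taylor's theorem at $\gamma=J^{-1/2}$ gives $h'(0)\le\eta/\gamma+6.5\,\gamma\,\mathrm{OPT}_t\le\delta$. This is (b), since

$$h'(0)=\sum_{s\in O}\omega_s(1-x_s)-\sum_s\omega_s\,g(x_s).\qquad ∎$$

## Appendix C: Proof of Lemma 3

*Recourse.* For any offset, Lemma 1 and admissibility bound the expected number of active agents in layer $i>1$ by

$$(J^4+4J^2+1)u_{i-1}\le2J^4u_{i-1}.$$

The last bound also holds for layer 1, since $M\le u_0$.

At a given event, layer $i$ is rebuilt with probability $1/u_i$. An agent changes path only if the event affects it or it is active in the old or new plan of a rebuilt layer. The expected number of revisions is therefore at most

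$$1+\sum_{i=1}^n4J^4u_{i-1}/u_i=1+4nJ^4\rho.$$

*Coverage delivered by a layer.* Fix the offset and a time $t$. All designs, deferred sets and nominal vectors are now deterministic, and the stored plans are independent. Sums over $s$ range over all sensors created so far.

Let $C_i$ be the set of present sensors covered by agents that follow layers $i,\dots,n$, and put $A_i=\mathbb E\,\omega^i(C_i)$. Then $A_1=\mathbb E\,\mathcal R_t(p^t)$.

For $i<n$, let $D_i$ consist of:

- the items present when layer $i$ was built that have since been affected by events;
- the agents outside $Z_i$ that are active in higher layers.

This set has at most $u_i$ sensors. Since $\rho\ge4J^4$, its expected number of agents is at most

$$u_i+(J^2+1)u_i+2J^4\sum_{j>i}u_j\le(J^2+3)u_i.$$

So $D_i$ is a disturbance.

Condition on the plans of the higher layers, which determine $D_i$ and $C_{i+1}$. A sensor outside $C_{i+1}$ then belongs to $C_i$ with probability at least $x_s(y_i,Z_i\cup D_i)$. As $\omega^i(C_{i+1})\le\mathrm{OPT}_t$, Lemma 2(a) gives

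$$A_i\ge\mathbb E\Big[\omega^i(C_{i+1})+\sum_{s\notin C_{i+1}}\omega^i_sx^i_s\Big]-\delta=\sum_s\omega_s^ix_s^i+A_{i+1}-\delta. \tag{7}$$

*Dividing the optimum among the layers.* Take an optimal plan at time $t$, and assign each covered sensor to one agent covering it. Call an agent *exceptional for layer* $i<n$ if at least one of the following holds:

- it belongs to $Z_i$;
- it has had an agent event since layer $i$ was built;
- it is assigned a sensor that lies in $Z_i$ or was created since layer $i$ was built.

At most $(J^2+1)u_i$ such agents lie outside $Z_i$. The *class* of an agent is the first layer for which it is not exceptional, or $n$ if there is none. Let $O_i$ be the set of sensors assigned to agents of class $i$.

Restrict the optimal plan to class $i$. This plan was feasible and covered $O_i$ when layer $i$ was built. It is admissible, because for $i>1$ all its active agents are exceptional for layer $i-1$. For $i<n$, both these agents and $O_i$ avoid $Z_i$. Hence Lemma 2(b) applies to $O_i$.

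*Induction.* Let $a_k$ denote $\alpha_k$ in the exact variant and $\beta_k$ in the efficient one. Put $O_{\ge i}=O_i\cup\dots\cup O_n$. We show that

$$A_i\ge a_{n-i+1}\,\omega^i(O_{\ge i})-2(n-i)\delta. \tag{8}$$

Layer $n$ is built at time $t$. The restricted optimal plan has $x_s\ge a_1$ on $O_n$, so (8) holds for $i=n$.

For $i<n$, write $a=a_{n-i}\le1$. Inequality (7), the induction hypothesis and Lemma 2(b) give

$$A_i\ge\sum_s\omega_s^i\big(x_s^i-a\,g(x_s^i)\big)+a\sum_{s\in O_{\ge i}}\omega_s^i(1-x_s^i)-2(n-i)\delta.$$

Sensors outside $O_{\ge i}$ contribute nonnegatively, since $g(x)\le x$. A sensor in $O_{\ge i}$ contributes its residual utility times $x+a(1-x)-a\,g(x)$, where $x=x_s^i$. In the exact variant, this factor is

$$x+a(1-x)^2\ge1-\frac1{4a}.$$

In the efficient variant, with $x=1-e^{-\ell}$, it is

$$1-e^{-\ell}(1-a+a\ell)\ge1-a\,e^{1/a-2}, \tag{9}$$

with equality at $\ell=2-1/a$. In both cases the lower bound equals $a_{n-i+1}$, which proves (8). Taking $i=1$ gives $A_1\ge(a_n-\varepsilon)\mathrm{OPT}_t$.

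*Running time.* In the efficient variant, $y$ and $\lambda$ range over explicit polytopes of polynomial size, and (3) is evaluated by sorting. The games and concave programs can therefore be solved to additive accuracy $J^{-2}$ in polynomial time by the ellipsoid method [18]. Utilities are integers, so either $\mathrm{OPT}_t=0$ and there is nothing to prove, or $\mathrm{OPT}_t\ge1$. The numerical errors thus change only the absolute constants in Lemmas 1 and 2, and a constant-factor increase of $J$ absorbs them. ∎

## Appendix D: Proof of Lemma 4

*The state.* Take a complete $b$-ary tree with leaves at level 1 and root at level $L$. Each node of level $j$ holds a copy of every item of stage $j$, with utilities multiplied by $b^{j-1}$. A sensor copy can be covered only by agents at its own node and its ancestors, and these cover it as in the staged instance.

Each leaf determines a plan for the staged instance, formed by the agents between that leaf and the root. The fraction of utility covered in the tree is the average, over leaves, of the fractions covered by these plans. In particular, copying a plan that covers everything yields one that covers everything in the tree.

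*The events.* First create all sensors, using arbitrary seeds. Then run $T=b^{L-1}$ steps, each ending in a checkpoint. At step $\tau$, redraw every $o_j$ with $j<L$ for which $b^{L-1-j}$ divides $\tau-1$, and update the state. The seed $o_L$ does not affect the state.

If $j$ is the smallest index redrawn, the update takes at most $Kb^{L-1-j}$ events. This happens at most $T/b^{L-1-j}$ times. Including the initial creation, there are at most $KLT$ events, so the planner makes at most $KLTr$ revisions in expectation.

*Comparison with an online strategy.* Fix a checkpoint $\tau$ and define a *delayed plan* as follows. Agents of level $j<L$ use the labels they held just before the step in which $o_j$ was last redrawn. Agents of level $L$ use their current labels.

Each seed after $o_j$ that affects the state is redrawn whenever $o_j$ is. The delayed labels of level $j$ were therefore chosen before the current values of $o_j,\dots,o_{L-1}$ were drawn. Regard the planner's coins, all earlier values of the seeds and a uniformly random leaf as independent randomness. Along that leaf, the delayed plan is then an online strategy, so it covers an expected fraction at most $v$.

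The actual and delayed plans differ along a leaf only if one of its agents has changed label in between. A revision at level $j<L$ concerns a fraction $b^{-(L-j)}$ of the leaves, for at most $b^{L-1-j}$ checkpoints. It thus adds at most $1/b$ to the sum of covered fractions over all checkpoints. The expectation of that sum is at most $Tv+KLTr/b$. ∎

## Appendix E: Proof of Lemma 5

Write $[N]=\{1,\dots,N\}$. We may assume that online strategies never idle.

**(a)** Stage $j$ has one agent, with $N_j=L-j+1$ active paths, and $o_j$ is uniform on $[N_j]$. The sensors are the $L!$ vectors $z\in\prod_j[N_j]$. Call $z$ *live at stage* $j$ if $z_l\ne o_l$ for all $l<j$. Path $i$ of agent $j$ covers the sensors that are live at stage $j$ and have $z_j=i$. There are $(L-1)!$ of them.

Changing $o_j,\dots,o_L$ affects only agents after stage $j$. Since $N_L=1$, the plan $(o_1,\dots,o_L)$ covers every sensor.

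Fix an online strategy and draw $z$ uniformly. Given the strategy's randomness and all earlier seeds and coordinates, the path of agent $j$ is fixed, while $z_j$ and $o_j$ are independent and uniform. A live, uncovered sensor is thus covered at stage $j$ with probability $1/N_j$. It stays both live and uncovered with probability $(1-1/N_j)^2$. The expected fraction covered is

$$\sum_{j=1}^L\frac1{N_j}\prod_{l<j}\Big(1-\frac1{N_l}\Big)^2=\sum_{j=1}^L\frac{N_j}{L^2}=\alpha_L.$$

**(b)** In (a), agent events tell each agent which sensors are live. We now let each agent declare the earlier seeds as part of its path, and use sensors to reward truthful declarations. Many copies of (a) are nested so that an agent can profit from a false declaration in only one of them.

Take $q\ge\max\{2,1/\varepsilon\}$. The agents are the points of $[q]^q$, one per stage, in lexicographic order. An *$l$-line* is a set of $q$ agents differing only in coordinate $l$. Each line carries its own $q$-stage copy of (a), with independent seeds, in which agent $m$ plays role $m_l$.

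The seed of an agent's stage consists of its $q$ seeds in these copies. Its *$l$-history* is the list of seeds of its predecessors in the copy on its $l$-line.

A path specifies, for every $l\in[q]$, a declared $l$-history and a path index for the copy on the $l$-line. It covers sensors as follows:

- On its $l$-line, it covers nothing if a declaration in some direction $l'<l$ is false.
- Otherwise it covers the $(q-1)!$ sensors that its index would cover in (a) if its declared $l$-history were true.
- It covers the agent's private sensor, of utility $(q-1)!$, exactly when all its declarations are true.

Give each private sensor the stage of its agent. Give the sensors of a line the stage of that line's first agent.

Which paths cover the sensors of an $l$-line depends only on the true $l'$-histories of its agents, for $l'<l$. These seeds belong to agents that agree with the line before coordinate $l'$ and are smaller in coordinate $l'$. Such agents precede the whole line. A private sensor likewise depends only on earlier seeds. Hence this is a staged instance that uses only sensor events. Truthful declarations, with indices equal to the seeds, cover everything.

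Suppose an agent's first false declaration is in direction $l$. Make all its declarations true and keep its indices. Nothing changes in directions before $l$. At most $(q-1)!$ is lost in direction $l$, and nothing is lost in later directions, where the agent covered nothing. The private sensor repays the loss.

Histories consist of earlier seeds, so the modified strategy is still online. We may therefore assume that all agents are truthful. Each line then runs an online strategy for (a), and covers an expected fraction $\alpha_q$ of its sensors. The lines hold a fraction $q/(q+1)$ of the total utility, so

$$v\le\frac{q\alpha_q+1}{q+1}=\frac12+\frac1{q+1}.$$

**(c)** We use Feige's theorem [6] in the form given in [17]. Fix $N$ and $\zeta>0$, and consider a family of subsets of a finite set $U$, divided into $k$ groups. It is NP-hard to distinguish the following cases:

- *Yes:* some choice of one set per group covers $U$.
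- *No:* any $\ell\le Nk$ sets cover at most a fraction $1-(1-1/k)^\ell+\zeta$ of $U$.

Instances with bounded $k$ can be decided by enumeration. We may thus take $k$ so large that, in the No case, any $\ell\le Nk$ sets miss a fraction at least $e^{-\ell/k}-2\zeta$.

Choose $\xi_j=c_j/N\in(0,1]$, with $c_j$ an integer, close to $2-1/\beta_{L-j}$, and with $\xi_L=1$. Stage $j$ has $c_j$ agents for each group, and $o_j$ is a uniformly random $c_j$-element subset of $[N]$.

The sensors are the vectors $(z_j,e_j)_{j\le L}\in([N]\times U)^L$, all of stage 1 and utility 1. A sensor is live at stage $j$ if $z_l\notin o_l$ for all $l<j$. An agent of stage $j$ chooses an index $i\in[N]$ and a set $S$ from its group. It covers the live sensors with $z_j=i$ and $e_j\in S$. This instance has polynomial size.

In the Yes case, stage $j$ can devote a full cover of $U$ to each $i\in o_j$. Since $o_L=[N]$, every sensor is covered.

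In the No case, suppose that $\ell_i$ agents of stage $j$ choose index $i$. By convexity, the fraction of pairs $(z_j,e_j)$ that they miss is at least

$$\frac1N\sum_ie^{-\ell_i/k}-2\zeta\ge e^{-\xi_j}-2\zeta.$$

Independently of this, $z_j\in o_j$ with probability $\xi_j$, in which case no later agent can cover the sensor. By backward induction, given any past, a random sensor that is live and uncovered on entering stage $j$ is never covered with probability at least $\mu_j$, where

$$\mu_{L+1}=0,\qquad\mu_j=(e^{-\xi_j}-2\zeta)\big(\xi_j+(1-\xi_j)\mu_{j+1}\big).$$

For $\zeta=0$ and $\xi_j=2-1/\beta_{L-j}$, the equality case of (9) gives $\mu_j=1-\beta_{L-j+1}$. By continuity, suitable constants $N$ and $\zeta$ give $v\le1-\mu_1\le\beta_L+\varepsilon$. ∎

## Appendix F: Proofs of the Theorems

**Theorem 1.** The upper bound is Lemma 3 with $\varepsilon=\alpha_n-\alpha$. For the lower bound, apply Lemma 4 to the instance of Lemma 5(a) with $L=n+1$. Take $b=\lfloor(M/K)^{1/n}\rfloor$, and give any surplus agents only the idle path. All sensors have equal utility and can be covered at each checkpoint. Hence $\alpha\le\alpha_{n+1}+KLr/b$, which gives $r=\Omega(M^{1/n})$. ∎

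**Theorem 2.** The upper bound is again Lemma 3. Suppose that a polynomial-time planner has ratio $\alpha$ and recourse $O(M^{1/n-\gamma})$. Take an instance from Lemma 5(c) with $L=n+1$ and $\varepsilon=(\alpha-\beta_{n+1})/3$. Apply Lemma 4 with $b=K^{\lceil3/\gamma\rceil}$ and $M=Kb^n$. The event sequence has polynomial size, and

$$KLr/b=O(K^2b^{-\gamma})=O(1/K).$$

If the instance is coverable, the expected fraction covered at a random checkpoint is at least $\alpha$. In the other case, it is at most $\alpha-\varepsilon$ for large $K$. A constant number of independent simulations distinguishes the cases with probability at least $2/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

**Theorem 3.** (a) Divide each agent's moves into *runs*, separated by the events that lower its claimed utility. After the first move of a run, $v_m\ge1$. Each further move multiplies $v_m$ by more than $1+\varepsilon$, and $v_m\le\Lambda$ always. A run thus has at most $1+\log_{1+\varepsilon}\Lambda$ moves, so the rule terminates after each event.

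Each event ends at most one run. An agent with an unfinished run claims a sensor, and there are at most $T$ sensors after $T$ events. There are therefore at most $2T$ runs. Agent events force at most $T$ further revisions, which gives the stated recourse.

When no move is possible, the unclaimed sensors on any path of agent $m$ are worth at most $(1+\varepsilon)v_m$. Hence

$$\mathrm{OPT}_t\le\sum_mv_m+(1+\varepsilon)\sum_mv_m\le(2+\varepsilon)\,\mathcal R_t(p^t).$$

(b) Apply Lemma 4 to the instance of Lemma 5(b) with accuracy $\varepsilon/2$, taking $b=\lfloor(M/K)^{1/(L-1)}\rfloor$. Then $r\ge\varepsilon b/(2KL)=\Omega(M^{1/(L-1)})$. The sequence contains only sensor events, and its total utility is $O(b^{L-1})=O(M)$ at all times. ∎
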